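# A Sharp Information Bound for Trained Graph Neural Networks Shows When Convolution Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) do well when node features are aligned with the graph and the labels. They can also do well when the features are pure noise, because their weights are fitted on the graph on which they are tested. We prove a limit on both effects that holds for all architectures of a given depth and all training procedures.

On a large planted random lift of any graph, with $n$ nodes, a depth-$\ell$ network learns at most $\Gamma_\ell(\alpha+B/n)+o(1)$ nats about an average label. Here $\alpha$ is the information per node in the features, $B$ is the information in the trained weights, and $\Gamma_\ell$ is an explicit eigenvalue determined by the local structure and the homophily. Width, activation, attention and feature distribution are unrestricted.

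For two classes the constant cannot be improved. We compute the exact generalisation error of a trained linear convolution on noise features, and with enough labels it attains the bound to first order in $B/n$. On regular graphs with Kesten–Stigum ratio $\kappa>1$, the best test improvement over guessing from noise features has order $\min\{1,B\kappa^\ell/n\}$. A benchmark can therefore hide misalignment simply by being small.

## 1 Introduction

GNNs predict the label of a node from two sources, the node features and the edges. Which architecture combines them best is usually decided on a few benchmarks. Ayday, Sabanayagam and Ghoshdastidar (2025) derived the generalisation error of linear GNNs in a spectral model. They argued that the usual benchmarks favour convolution because their features and graphs are well aligned, and they asked whether convolution remains optimal when alignment is weak.

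One of their experiments shows why this question is delicate. They took two disjoint copies of Cora and gave each copy its own class. With identical features on the two copies, a graph convolutional network (GCN) had accuracy 49%. With random features it had accuracy 95%.

Random features say nothing about the labels, and on a sparse block model a local algorithm with such inputs cannot beat guessing (Kanade et al., 2016). That result, however, concerns a rule chosen before the graph is drawn. A GNN is trained on the graph itself. Its features can serve as addresses, its weights can store label information at those addresses, and its layers can carry that information to unlabelled nodes.

Existing theory does not determine how far this can go. Exact error formulas treat particular linear models (Shi et al., 2024; Ayday et al., 2025). Optimality results for local algorithms assume side information that is independent across nodes given the labels (Mossel and Xu, 2016), which trained weights are not. This leads to three questions.

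*How small can the error of any trained GNN be when alignment is weak? Does convolution reach this limit? When can a benchmark reveal it?*

**Technical Contributions.** We scale up an arbitrary graph by taking many copies and rewiring them at a prescribed homophily. Duplicated Cora is the smallest instance of this construction. Theorem 3.1 shows that every depth-$\ell$ network then satisfies
$$
\text{information about an average label}\ \le\ \Gamma_\ell\Big(\alpha+\frac Bn\Big)+o(1).
$$
For two classes, $\Gamma_\ell$ is the largest eigenvalue of the label correlation matrix on a receptive field. The network may use node identities, and the training procedure may even inspect the test labels. Theorem 3.3 gives the exact limiting error of a family of trained linear convolutions and shows that $\Gamma_\ell$ is the best possible constant. The main new tool is a sharp entropy inequality for message passing, Proposition B.4.

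**Insights from Theory.** Section 4 draws three conclusions for two classes.

- $(i)$ When information is scarce and labels are sufficient, linear convolution is optimal to first order among all networks of the same depth. Concatenation succeeds on noise features because its number of weights grows with the graph.
- $(ii)$ The limit is the same under homophily and heterophily, although particular filters treat them differently.
- $(iii)$ Success on noise features is governed by $B\Gamma_\ell/n$. It disappears as the graph grows, even if degrees, homophily and label rate stay fixed.

## 2 Preliminaries

**Notation.** Logarithms are natural. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$, and $\mathrm{Id}$ is the identity matrix. We write $[k]=\{1,\dots,k\}$, and $v\sim w$ for adjacent nodes.

**Graph Data.** Fix a finite simple graph $G_0=(V_0,E_0)$, called the *template*. Fix a number of classes $C\ge2$ and a rational homophily score $h\in[0,1]$. Put
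$$
\mu(a,b)=\begin{cases}h/C,&a=b,\\ (1-h)/(C(C-1)),&a\ne b,\end{cases}
\qquad
\rho=\frac{Ch-1}{(C-2)h+1}.
$$

A *lift* $G$ replaces each template node by a *fibre* of $N$ nodes, and each template edge by a perfect matching between the two fibres. Its node set $V$ has size $n=N|V_0|$, and its adjacency matrix is $A$. We draw $(G,y)$ uniformly among all lifts and labellings such that:

- every fibre has $N/C$ nodes of each class;
- every matching has exactly $N\mu(a,b)$ edges from class $a$ to class $b$.

Limits are taken as $N\to\infty$ through values for which these counts are integers. The graph has the degree distribution of $G_0$ and homophily exactly $h$. For $C=2$ we use labels $\pm1$, and $\rho=2h-1$. Duplicated Cora is the case $C=N=2$, $h=1$.

**Learning Setup.** Each node belongs to $V_{\rm train}$ with probability $p\in(0,1]$, independently of the other nodes and of $(G,y)$. The remaining nodes form $V_{\rm test}$. The diagonal indicator matrix of $V_{\rm train}$ is $D$. The feature matrix is $Z\in\mathbb R^{n\times d}$ and the trained parameters are $\hat\theta$.

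**GNNs as local rules.** Fix a depth $\ell\ge1$. Let $T_v$ be the tree of non-backtracking walks of length at most $\ell$ from $v$ in $G_0$. For a node $i$ in fibre $v$, a walk $x\in T_v$ lifts to a unique walk from $i$, with endpoint $i\cdot x$. The *receptive field* of $i$ is the list of node identities
$$
\mathcal N_i=(i\cdot x)_{x\in T_v}.
$$

A *depth-$\ell$ GNN* is any predictor of the form
$$
\hat y_i=f(W,\mathcal N_i),\qquad W=(Z,\hat\theta,V_{\rm train}),
$$
where $f$ is measurable and may depend on $n$. This includes $\ell$-layer GCN, GIN, GraphSAGE and GAT of any width. It also includes polynomial filters of degree $\ell$ and the concatenation $[A\ Z]\hat\theta$. Global statistics, such as those of batch normalisation, can be counted as part of $\hat\theta$.

**Statistical Framework.** We make no assumption on how $Z$ and $\hat\theta$ depend on $(G,y)$. We measure this dependence by
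$$
\alpha=\frac1n I(Z,V_{\rm train};G,y),\qquad B=I(\hat\theta;G,y\mid Z,V_{\rm train}),
$$
so that $I(W;G,y)=n\alpha+B$.

We call $\alpha$ the *alignment*. It is an information measure, distinct from the projection score of Ayday et al. (2025). Noise features have $\alpha=0$. Gaussian features with means $\pm m$ and identity covariance have $\alpha\le\|m\|^2/2$. Using the training labels as inputs adds at most $p\log C$.

If $\hat\theta$ consists of $P$ numbers with $b$ bits each, then $B\le Pb\log2$ for every training procedure.

**Generalisation Error.** For two classes we consider the error over all nodes, as in Ayday et al. (2025), and, when $p<1$, the test error:
$$
R=\frac1n\,\mathbb E\sum_{i\in V}(\hat y_i-y_i)^2,\qquad
R_{\rm test}=\frac1{(1-p)n}\,\mathbb E\sum_{i\in V_{\rm test}}(\hat y_i-y_i)^2 .
$$
Predicting zero gives error $1$.

## 3 Generalisation Error under an Information Budget

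Define
$$
\Sigma_v=\big(\rho^{\operatorname{dist}(x,x')}\big)_{x,x'\in T_v},\qquad
\Gamma_\ell=\max_{v\in V_0}\lambda_{\max}(\Sigma_v),
$$
where distance is measured in the tree $T_v$. For two classes, $\Sigma_v$ is the limiting correlation matrix of the labels in a receptive field. The next two results are proved in Appendix B.

**Theorem 3.1 (Information Bound for All GNNs).** *For every $G_0,C,h,\ell$ and every random variable $W$,*
$$
\frac1n\sum_{i\in V}I(y_i;W,\mathcal N_i)\ \le\ \Gamma_\ell\,\frac{I(W;G,y)}{n}+o(1).
$$
*The term $o(1)$ is uniform in $W$.*

**Corollary 3.2 (Error of All GNNs).** *Let $r=\alpha+B/n$. Every depth-$\ell$ GNN has expected accuracy over all nodes at most $1/C+\sqrt{\Gamma_\ell r/2}+o(1)$. For two classes,*
$$
R\ge1-2\Gamma_\ell r-o(1),\qquad R_{\rm test}\ge1-\frac{2\Gamma_\ell r}{1-p}-o(1).
$$

The difficulty is that $W$ is arbitrary. It may, for example, describe parities of labels far apart in the graph. After conditioning on it, different branches of a receptive field can be strongly dependent, so the usual recursion on a tree is unavailable. The proof shows that this dependence also uses information, and that it never yields more than $\Gamma_\ell$ times what it uses.

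We now compare the bound with linear convolution for two classes. A *filter* is given by vectors $\psi_v\in\mathbb R^{T_v}$ with $|V_0|^{-1}\sum_v\|\psi_v\|^2=1$. Its matrix and its *gain* are
$$
S_{ji}=\sum_{x\in T_v:\ i\cdot x=j}\psi_v(x)\quad(i\text{ in fibre }v),
\qquad
\gamma=\frac1{|V_0|}\sum_v\psi_v^\top\Sigma_v\psi_v .
$$
The largest possible gain is $\Gamma_\ell$. The predictor $SZ\hat\theta$ is a depth-$\ell$ GNN.

Let $Z$ have independent standard Gaussian entries, independent of $(G,y,V_{\rm train})$. Put
$$
\tilde y=S^\top Dy,\qquad q=Z^\top\tilde y/\|\tilde y\|.
$$
The vector $q$ uses only training labels. It is the direction of the first gradient step from zero, and of ridge regression with a large penalty. We take $\hat\theta=c\bar\theta$, where $c$ is a deterministic scalar and $\bar\theta$ is one of the following unit vectors.

| Training rule | $\bar\theta$ | Signal level $\xi$ | Bound on $B$ |
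|---|---|---|---|
| Ridge direction | $q/\lVert q\rVert$ | $\lim d/n$ | none claimed |
| Sign | $\operatorname{sign}(q)/\sqrt d$ | $(2/\pi)\lim d/n$ | $d\log2$ |
| Selection | $k^{-1/2}$ at the largest entry of $q$ in each of $k$ blocks, zero elsewhere | $2r$ | $rn$ |

In the first two rows, $d/n$ has a finite positive limit. In the last, each block has size $M=\lceil\log n\rceil$, with $k=\lfloor rn/\log M\rfloor$ and $d=kM$. The following theorem is proved in Appendix C.

**Theorem 3.3 (Exact Error of Convolution on Noise Features).** *Let $S$ have gain $\gamma>0$, and put $\eta=p\gamma/(p\gamma+1-p)$. With the best scalar $c$ for each error,*
$$
R\to1-\eta\,\frac{\xi\gamma}{1+\omega\xi\gamma},\qquad
R_{\rm test}\to1-\eta\Big(1-\frac1\gamma\Big)^2\frac{\xi\gamma}{1+\omega'\xi\gamma}.
$$
*Here*
$$
\omega=\lim\frac{\|S\tilde y\|^2}{\gamma\|\tilde y\|^2},\qquad
\omega'=\lim\frac{\|(\mathrm{Id}-D)S\tilde y\|^2}{(1-p)\gamma\|\tilde y\|^2}\le\frac{\omega}{1-p}
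$$
*are finite deterministic limits in probability, independent of the training rule.*

## 4 Insights via Generalisation Error: What Can a Better Architecture Achieve?

Throughout this section $C=2$. Consider sequences of depth-$\ell$ GNNs whose features are independent of $(G,y,V_{\rm train})$, whose training uses no test labels, and which satisfy $B\le rn$. Let $R^\star(r)$ and $R^\star_{\rm test}(r)$ be the infima of $\liminf R$ and $\liminf R_{\rm test}$ over these sequences.

### 4.1 Misalignment: When Convolution Is Optimal

Combining Corollary 3.2 with the selection rule gives the following.

**Corollary 4.1 (Optimality of Convolution).** *Let $\eta,\omega,\omega'$ belong to a filter of gain $\Gamma_\ell$, and put $x=2\Gamma_\ell r$. Then*
$$
\frac{\eta x}{1+\omega x}\le1-R^\star(r)\le x,
\qquad
\Big(1-\frac1{\Gamma_\ell}\Big)^2\frac{\eta x}{1+\omega'x}\le1-R^\star_{\rm test}(r)\le\frac{x}{1-p}.
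$$

For $p=1$ we have $\eta=1$, and hence
$$
R^\star(r)=1-2\Gamma_\ell r+O(r^2).
$$
Thus the constant in Theorem 3.1 is optimal for every template, homophily and depth. It is also optimal when all the information is in the features: use $Z\bar\theta$ as a single feature column, so that $\alpha\le r$ and $B=0$.

For $p<1$, the factor $\eta$ tends to $1$ as $p\Gamma_\ell\to\infty$. The two test bounds match to first order in $r$ in the semi-supervised regime $1/\Gamma_\ell\ll p\ll1$. In these regimes, neither attention nor nonlinearity improves on a well-chosen linear convolution at first order.

The bound also applies to concatenation (Chen and Zhang, 2022). On a $\Delta$-regular template, the choice $\hat\theta=(cDy,0)$ in $[A\ Z]\hat\theta$ predicts $cADy$. The sum $(ADy)_i$ has limiting correlation $p\Delta\rho$ with $y_i$ and limiting second moment $p\Delta+p^2\Delta(\Delta-1)\rho^2$. Its best test error therefore tends to
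$$
1-\frac{p\Delta\rho^2}{1+p(\Delta-1)\rho^2}.
$$
This needs no informative features, but it stores one bit per training node. By Corollary 3.2, every fixed-depth network with noise features needs order $n$ bits to obtain a constant improvement.

### 4.2 Heterophily: Which Filters Waste Information

Changing signs on alternate levels of a tree replaces $\rho$ by $-\rho$. Hence $\Gamma_\ell$ is the same at homophily $h$ and $1-h$. On regular graphs its growth is governed by the ratio of Kesten and Stigum (1966). The following is proved in Appendix D.

**Proposition 4.2 (Gain on Regular Graphs).** *Let $G_0$ be $\Delta$-regular, with $\Delta\ge3$, and put $\kappa=(\Delta-1)\rho^2$. Then*
$$
\kappa^\ell\le\Gamma_\ell\le\frac32\Big(\sum_{k=0}^\ell\kappa^{k/2}\Big)^2,
$$
*and $\Gamma_\ell\ge(\ell+2)^2/8$ if $\kappa=1$. The gain $\Gamma_\ell$ is attained by a polynomial of degree at most $\ell$ in the normalised Laplacian. If $\kappa>1$, this filter has $\omega\le(1-\kappa^{-1/2})^{-1}$ for all $\ell$ and $p$.*

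So $\Gamma_\ell$ is bounded for $\kappa<1$, has order $\ell^2$ for $\kappa=1$, and has order $\kappa^\ell$ for $\kappa>1$.

A given filter need not share the symmetry of $\Gamma_\ell$. The one-layer GCN filter, proportional to $\mathrm{Id}+A$, has gain
$$
\gamma_{\rm GCN}=1+\frac{\Delta}{\Delta+1}\big(2\rho+(\Delta-1)\rho^2\big).
$$
It is optimal at $h=1$. It is smallest at $\rho=-1/(\Delta-1)$ and rises again as homophily falls further. This agrees with the recovery under extreme heterophily reported by Ayday et al. (2025).

### 4.3 Benchmark Size: What Small Graphs Hide

Corollary 4.1 and Proposition 4.2 determine the best test error, up to constants, at every budget and depth.

**Corollary 4.3 (Weights, Depth and Graph Size).** *On a regular template with $\kappa>1$ and $0<p<1$,*
$$
1-R^\star_{\rm test}(r)\ \asymp\ \min\{1,r\kappa^\ell\}
$$
*for all $r>0$ and $\ell\ge1$. The constants depend only on $\kappa$ and $p$.*

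The sign rule already achieves this order with $d$ proportional to $rn$. In contrast, a fixed finite-precision architecture with noise features approaches chance level as $N$ grows, however it is trained. The degrees, homophily and label rate stay the same along this sequence, so they cannot tell us whether the network will succeed.

Duplicated Cora has 5,416 nodes, and a typical GCN on Cora-sized inputs has many more weights than that. Our theorems are asymptotic and do not predict its accuracy. They do suggest that success on this graph is weak evidence of robustness to misalignment on larger ones.

## 5 Conclusion

We bounded the label information available to any trained GNN of a given depth, and showed that linear convolution attains the constant for two classes.

> **Key Theoretical Insights**
>
> 1. Feature alignment and trained weights enter through one quantity, $\alpha+B/n$.
> 2. A depth-$\ell$ network amplifies this quantity by at most $\Gamma_\ell$, and convolution attains that factor at small budgets.
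> 3. On a benchmark that is small relative to $B\Gamma_\ell$, weights can substitute for alignment.

The depth and template are fixed as $n\to\infty$, and the proof gives no useful rate for the error term. Filters of infinite range and block models with unbounded degrees are not covered. We do not claim that the constant is sharp for more than two classes. Outside the small-budget regime, Corollary 4.3 determines the optimal improvement only up to constants.

## Broader Impact

This work is theoretical. It suggests reporting model size relative to graph size, together with a noise-feature control, when GNNs are compared on transductive benchmarks.

## A Related Work

**Exact Errors and Noise Features.** Shi et al. (2024) and Ayday et al. (2025) compute errors of linear GNNs. The survey of Ayday et al. (2026) identifies trained nonlinear networks on sparse graphs as a central gap. Theorem 3.1 gives a limit for all such networks in our model, although it does not describe their training dynamics. Zhang et al. (2022, Appendix J) explain informally how overfitting lets a GNN succeed on random features. Vignac et al. (2019) study empirically how architecture comparisons depend on the ratio of labelled nodes to feature dimension.

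**Local Algorithms with Side Information.** Evans et al. (2000) bound the information that labels in a tree carry about its root. Kanade et al. (2016) and Mossel and Xu (2016) study local algorithms on block models with revealed or noisy labels. Baranwal (2026) proves a Kesten–Stigum dichotomy for the value of depth in the contextual block model. These works use side information that is conditionally independent across nodes, whereas Theorem 3.1 allows any function of the whole graph and all labels. Loukas (2020) treats GNNs as distributed algorithms. In that language, $W$ is advice in the spirit of Fraigniaud et al. (2009).

**Entropy Methods.** Counting colourings of random graphs by node and edge entropies is an established method (Bowen, 2010; Bordenave and Caputo, 2015; Backhausz and Szegedy, 2018). Backhausz et al. (2019) apply it to random lifts, and Lemma B.5 is a planted version of that count.

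Lemma B.3 derives an entropy inequality from covariance bounds for all tilts, as in Anari et al. (2022) and Chen and Eldan (2022). Its use over successive rounds is related to interactive data processing (Liu et al., 2017; Hadar et al., 2019). The final change of measure is standard in generalisation theory (Xu and Raginsky, 2017). The selection rule is a sparse regression code (Venkataramanan et al., 2014). To our knowledge, Proposition B.4 and Theorem 3.1 are new.

## B Proof of Theorem 3.1

We use the following local description of the model. Expose any fixed number of nodes and matching edges. The partner of an exposed node of class $a$, along an unexposed edge, is a new node of class $b$ with probability $C\mu(a,b)+O(1/N)$. This follows from the prescribed counts and symmetry.

Thus a field of fixed radius has a repeated node with probability $O(1/N)$. Its labels converge to the Markov chain on the tree with transition matrix $C\mu$. The labelled fields of two distinct nodes are asymptotically independent, so averages of bounded local functions of the labels converge in probability.

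We prove a weighted statement. Give each template node a weight $\epsilon_v\ge0$. Nodes of $G$ inherit the weight of their fibre, and walks inherit the weight of their endpoint. Call $\epsilon$ *admissible* if, for every $v$,
$$
\lambda_{\max}\Big(\big(\sqrt{\epsilon_x\epsilon_{x'}}\,\rho^{\operatorname{dist}(x,x')}\big)_{x,x'\in T_v}\Big)<1.
$$
In particular, all admissible weights are below $1$.

**Theorem B.1.** *For every admissible $\epsilon$, uniformly in $W$,*
$$
\sum_i\epsilon_iI(y_i;W,\mathcal N_i)\le I(W;G,y)+o(n).
$$

Theorem 3.1 follows by taking $\epsilon_v=(1-\delta)/\Gamma_\ell$, using $I(y_i;W,\mathcal N_i)\le\log C$, and letting $\delta\downarrow0$. Unequal weights allow the neighbourhoods of high-degree nodes to be discounted.

Sections B.1–B.3 prove a deterministic entropy inequality. Sections B.4 and B.5 turn it into an exponential moment bound, and Section B.6 concludes.

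### B.1 Multipliers from the Eigenvalue Condition

For $0\le s<1$, let
$$
\varphi(s)=\frac{\rho^2s}{1-s+\rho^2s}.
$$
For oriented template edges, set $u_{vw,\ell}=0$. For $t=\ell-1,\dots,0$, define
$$
s_{vw,t}=\epsilon_w+\sum_{w'\sim w,\ w'\ne v}u_{ww',t+1},\qquad u_{vw,t}=\varphi(s_{vw,t}).
$$
For $0\le t\le\ell$, put $\beta_{v,t}=\epsilon_v+\sum_{w\sim v}u_{vw,t}$.

**Lemma B.2.** *If $\epsilon$ is admissible, all $s_{vw,t}$ lie in $[0,1)$. Moreover, $\beta_{v,t}\le1$ and $s_{vw,t}+u_{wv,t}\le1$.*

*Proof.* Let $(X_x)_{x\in T_v}$ be the Gaussian Markov chain with standard normal marginals and correlation $\rho$ along each edge. Its covariance is $\Sigma_v$. Admissibility gives
$$
\mathbb E\exp\Big(\tfrac12\sum_x\epsilon_xX_x^2\Big)<\infty,
$$
and the same holds for any part of the sum. For $s<1$, a Gaussian integral gives
$$
\mathbb E\big[e^{sX_{\rm child}^2/2}\mid X_{\rm parent}\big]=\text{const}\cdot e^{\varphi(s)X_{\rm parent}^2/2}.
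$$

Use downward induction on $t$, simultaneously for all oriented edges. Restrict the sum to the child $x=(v,w)$ of the root and its descendants within $\ell-1-t$ steps. Integrating out the descendants leaves a constant times $e^{s_{vw,t}X_x^2/2}$. This has finite expectation, so $s_{vw,t}<1$. The same argument on the whole tree gives $\beta_{v,0}<1$.

Since $\varphi$ is nondecreasing, $u_{vw,t}$ is nonincreasing in $t$. Therefore $\beta_{v,t}\le\beta_{v,0}$ and $s_{vw,t}+u_{wv,t}\le\beta_{w,t}$. ∎

### B.2 Information across One Edge

**Lemma B.3.** *Let $(Y,Y')$ have law $\mu$ on a finite probability space. There is a functional $\Psi$ on random variables, zero on constants, such that $\Psi(U)\le I(Y,Y';U)$. Whenever $U$ is a function of $U'$ and $0\le s<1$,*
$$
\Psi(U')-\Psi(U)\ge(1-\varphi(s))\,I(Y;U'\mid U)+s\,I(Y';U'\mid U).
$$
*The same inequality holds with $Y$ and $Y'$ exchanged.*

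*Proof.* If $|\rho|=1$, then $\varphi(s)=s$ and $\Psi(U)=I(Y,Y';U)$ works. Assume $|\rho|<1$, so that $\mu$ is positive.

*Correlation under tilts.* Let $\sigma(a,b)\propto\mu(a,b)e^{f(a)+f'(b)}$. We show that, under $\sigma$, any function of $Y$ and any function of $Y'$ have correlation at most $|\rho|$. This is a form of Birkhoff's (1957) contraction bound.

The ratio of the largest to the smallest entry of $\mu$ is $\lambda=(1+|\rho|)/(1-|\rho|)$. Hence
$$
\sigma(a,b)\sigma(a',b')\le\lambda^2\sigma(a,b')\sigma(a',b).
$$
Let $x>x'$ be the probabilities of an event for $Y'$ given two values of $Y$. Put $P=\sqrt{x(1-x')}$ and $Q=\sqrt{x'(1-x)}$. Summing the last display gives $P\le\lambda Q$, and Cauchy–Schwarz gives $P+Q\le1$. Thus
$$
x-x'=P^2-Q^2\le\frac{P-Q}{P+Q}\le|\rho|.
$$
Conditional expectation in either direction therefore contracts the oscillation of a function by a factor $|\rho|$. The squared maximal correlation is an eigenvalue of the composition of these two maps, with a nonconstant eigenfunction. It is consequently at most $\rho^2$.

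*Convexity.* For probability vectors $\pi,\pi'$, define
$$
J(\pi,\pi')=\sup_{f,f'}\Big\{\langle f,\pi\rangle+\langle f',\pi'\rangle-\log\mathbb E_\mu e^{f(Y)+f'(Y')}\Big\}.
$$
Put $u=\varphi(s)$. We claim that
$$
J(\pi,\pi')+(1-u)H(\pi)+sH(\pi')\quad\text{is convex.}\tag{1}
$$

For positive $\pi,\pi'$, the supremum is attained at a tilt $\sigma$ with these marginals. By Legendre duality, the Hessian of $J$ is the inverse of the covariance form under $\sigma$. So the second derivative of $J$ in a direction $(\delta,\delta')$, where each vector has sum zero, is
$$
\sup_{f,f'}\Big\{2\langle f,\delta\rangle+2\langle f',\delta'\rangle-\operatorname{Var}_\sigma\big(f(Y)+f'(Y')\big)\Big\}.
$$
Write $X=\sum_a\delta_a^2/\pi_a$ and $X'=\sum_a(\delta'_a)^2/\pi'_a$. Choose $f=(1-u)\delta/\pi$ and $f'=s\delta'/\pi'$. By the correlation bound, the supremum is at least
$$
(1-u)X+sX'+\Big[u(1-u)X+s(1-s)X'-2|\rho|s(1-u)\sqrt{XX'}\Big].
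$$
The bracket is a square, because $u(1-s)=\rho^2s(1-u)$. The second derivatives of the two entropies are $-X$ and $-X'$, which proves (1) in the interior.

The function $J$ is finite, convex and lower semicontinuous. It is therefore continuous along segments from the uniform pair, and (1) extends to the boundary.

Finally, set $\Psi(U)=\mathbb E\,J(P_{Y\mid U},P_{Y'\mid U})$. The variational formula for relative entropy gives $0\le\Psi(U)\le I(Y,Y';U)$. Conditional Jensen applied to (1) gives the required increment. The definition of $J$ is symmetric in the two coordinates. ∎

### B.3 An Entropy Inequality for Message Passing

Fix any $(G,y)$ in the support of the model and any marking $z:V\to\mathcal A$, where $\mathcal A$ is finite. Define the views
$$
U_{i,0}=z_i,\qquad U_{i,t+1}=\big(U_{i,t},(U_{j,t})_{j\sim i}\big),
$$
listing neighbours by fibre. Let $U_{i,-1}$ be constant.

Choose a uniform node in fibre $v$. Denote its label and views by $Y_v,U_{v,t}$, and those of its neighbour in fibre $w$ by $Y_w,U_{w,t}$. This choice is the only randomness in this subsection. Since matchings are bijections, the joint law along an edge does not depend on which endpoint is chosen first. In particular, $(Y_v,Y_w)$ has law $\mu$.

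For $e=vw$, put $U_{e,t}=(U_{v,t},U_{w,t})$. Each variable in the list
$$
U_{v,t-1},\quad U_{e,t-1},\quad U_{v,t},\quad U_{e,t}
$$
is a function of the next. Define node and edge records by
$$
Q_v=\big(Y_v,(Y_w)_{w\sim v},U_{v,\ell}\big),\qquad Q_e=(Y_v,Y_w,U_{e,\ell-1}),
$$
and set
$$
\mathcal D=\sum_v\big[\log(C|\mathcal A|)-H(Q_v)\big]+\sum_e\big[H(Q_e)+H(\mu)-2\log C\big].
$$

**Proposition B.4.** *For admissible $\epsilon$,*
$$
\sum_v\epsilon_vI(Y_v;U_{v,\ell})\le\mathcal D.
$$

*Proof.* **Step 1: Separate labels from marks.** Subadditivity and removal of conditioning give
$$
H(Q_v)\le H(U_{v,\ell})+H(Y_v\mid U_{v,\ell})+\sum_{w\sim v}H(Y_w\mid Y_v,U_{vw,\ell-1}).
$$
Substituting this and using the chain rule for $H(Q_e)$ yields
$$
\begin{aligned}
\mathcal D\ge{}&\mathcal D_0+\sum_vI(Y_v;U_{v,\ell})\\
&+\sum_{e=vw}\big[I(Y_v,Y_w;U_{e,\ell-1})-I(Y_v;U_{e,\ell-1})-I(Y_w;U_{e,\ell-1})\big],
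\end{aligned}\tag{2}
$$
where
$$
\mathcal D_0=|V_0|\log|\mathcal A|+\Xi_\ell,\qquad \Xi_t=\sum_eH(U_{e,t-1})-\sum_vH(U_{v,t}).
$$

**Step 2: Measure dependence between views.** For $0\le t<\ell$, define
$$
k_{e,t}=I(U_{v,t};U_{w,t}\mid U_{e,t-1}),
$$
$$
\tau_{v,t+1}=\sum_{w\sim v}H(U_{w,t}\mid U_{v,t})-H(U_{v,t+1}\mid U_{v,t}).
$$
Both are nonnegative. Put $\tau_{v,0}=0$. In unconditional entropies,
$$
k_{e,t}=H(U_{v,t})+H(U_{w,t})-H(U_{e,t})-H(U_{e,t-1}),
$$
$$
\tau_{v,t+1}=\sum_{e\ni v}H(U_{e,t})-(\deg v-1)H(U_{v,t})-H(U_{v,t+1}).
$$
Hence $\sum_ek_{e,t}+\sum_v\tau_{v,t+1}=\Xi_{t+1}-\Xi_t$. Since $\Xi_0\ge-|V_0|\log|\mathcal A|$,
$$
\mathcal D_0\ge\sum_{e}\sum_{t<\ell}k_{e,t}+\sum_v\sum_{t\le\ell}\tau_{v,t}.\tag{3}
$$

**Step 3: Bound each edge.** For $e=vw$, put
$$
a_{vw,t}=I(Y_v;U_{v,t}\mid U_{e,t-1}),\qquad b_{vw,t}=I(Y_v;U_{w,t}\mid U_{v,t}),\qquad b_{vw,-1}=0.
$$
These measure new information about $Y_v$ from its own side of the edge and from the other side. By the chain rule,
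$$
I(Y_v;U_{e,\ell-1})=\sum_{t<\ell}(a_{vw,t}+b_{vw,t}).\tag{4}
$$

Fix $t<\ell$, and omit this index on $a,b,s,u,k$. Let $\Psi$ be the functional of Lemma B.3 for $(Y_v,Y_w)$. Apply the lemma from $U_{e,t-1}$ to $U_{v,t}$ with parameter $s_{vw}$. Then apply it from $U_{v,t}$ to $U_{e,t}$, with the labels exchanged and parameter $s_{wv}$. This gives
$$
\begin{aligned}
\Psi(U_{e,t})-\Psi(U_{e,t-1})\ge{}&(1-u_{vw})a_{vw}+s_{vw}I(Y_w;U_{v,t}\mid U_{e,t-1})\\
&+(1-u_{wv})I(Y_w;U_{w,t}\mid U_{v,t})+s_{wv}b_{vw}.
\end{aligned}
$$

Let $\iota=k_e-I(U_{v,t};U_{w,t}\mid U_{e,t-1},Y_w)$, so that $\iota\le k_e$. The chain rule gives
$$
I(Y_w;U_{v,t}\mid U_{e,t-1})=b_{wv}+\iota,\qquad I(Y_w;U_{w,t}\mid U_{v,t})=a_{wv}-\iota.
$$
The terms containing $\iota$ total $-(1-u_{wv}-s_{vw})\iota$. By Lemma B.2 the factor in parentheses lies in $[0,1]$, so this total is at least $-k_e$.

Sum over $t$, and use $\Psi(U_{e,\ell-1})\le I(Y_v,Y_w;U_{e,\ell-1})$ and (4). The bracket for $e$ in (2), plus $\sum_tk_{e,t}$, is then at least
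$$
\sum_{t<\ell}\Big[(s_{wv,t}-1)b_{vw,t}-u_{vw,t}a_{vw,t}+(s_{vw,t}-1)b_{wv,t}-u_{wv,t}a_{wv,t}\Big].\tag{5}
$$

**Step 4: Collect terms at each node.** Put
$$
g_{v,t}=I(Y_v;U_{v,t}\mid U_{v,t-1}),\qquad x_{v,t}=g_{v,t}-\sum_{w\sim v}b_{vw,t-1}.
$$
The chain rule gives $g_{v,t}=a_{vw,t}+b_{vw,t-1}$ for every $w\sim v$, and $\sum_{t\le\ell}g_{v,t}=I(Y_v;U_{v,\ell})$.

Also $x_{v,t}+\tau_{v,t}\ge0$. This is immediate for $t=0$. For $t\ge1$, it follows from
$$
x_{v,t}+\tau_{v,t}=\sum_{w\sim v}H(U_{w,t-1}\mid U_{v,t-1},Y_v)-H(U_{v,t}\mid U_{v,t-1},Y_v).
$$

Combine (2), (3) and (5), using $u_{vw,\ell}=0$ and $s_{wv,t-1}=\beta_{v,t}-u_{vw,t}$. We obtain
$$
\mathcal D\ge\sum_v\sum_{t=0}^\ell\Big[x_{v,t}+\tau_{v,t}+\beta_{v,t}\sum_{w\sim v}b_{vw,t-1}-\sum_{w\sim v}u_{vw,t}\,g_{v,t}\Big].
$$
Each bracket equals
$$
\epsilon_vg_{v,t}+(1-\beta_{v,t})(x_{v,t}+\tau_{v,t})+\beta_{v,t}\tau_{v,t}.
$$
This is at least $\epsilon_vg_{v,t}$, because $0\le\beta_{v,t}\le1$. Summing proves the proposition. ∎

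### B.4 Rules That Read Finitely Many Marks

A *forecast* is a probability vector on the $C$ classes. We write $f(a\mid\cdot)$ for the probability that a rule assigns to class $a$.

**Lemma B.5.** *Let the marks $z_i$ be independent and uniform on a fixed finite set $\mathcal A$, and independent of $(G,y)$. For each $v$, let $f_v$ map $\mathcal A^{T_v}$ to forecasts. For admissible $\epsilon$, uniformly in these rules,*
$$
\mathbb E\prod_v\ \prod_{i\text{ in fibre }v}\big[Cf_v(y_i\mid z(\mathcal N_i))\big]^{\epsilon_v}\le N^{O(1)}.
$$

*Proof.* The *type* of a configuration $(G,y,z)$ is the list of laws of its records $Q_v$. There are $N^{O(1)}$ types, and the type determines $\mathcal D$.

The list $z(\mathcal N_i)$ is a function of $U_{i,\ell}$. By Gibbs' inequality and Proposition B.4, the logarithm of the product is therefore at most
$$
N\sum_v\epsilon_vI(Y_v;U_{v,\ell})\le N\mathcal D.
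$$
It suffices to show that each type has probability at most $N^{O(1)}e^{-N\mathcal D}$.

Configurations are uniformly distributed. Given balanced labels, the number of allowed matchings over a template edge is
$$
\frac{((N/C)!)^{2C}}{\prod_{a,b}(N\mu(a,b))!}.
$$
By Stirling's formula, the total number of configurations is at least
$$
N^{-O(1)}(C|\mathcal A|)^n\prod_e\Big(N!\,e^{N(H(\mu)-2\log C)}\Big).
$$

To count configurations of one type, first assign a record to every node. There are at most $\prod_ve^{NH(Q_v)}$ choices. These determine $y$, $z$, and the edge record at each end of every matching edge.

The matching over $e$ must pair nodes with equal edge records. The number of such matchings is at most
$$
\prod_{q}\big(N\Pr(Q_e=q)\big)!\le N^{O(1)}N!\,e^{-NH(Q_e)}.
$$
Dividing by the total number of configurations gives the required bound. ∎

### B.5 Rules That Read Node Identities

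Identities take an unbounded number of values, so the preceding count does not apply directly. We replace them by samples from short lists.

**Lemma B.6.** *Fix an admissible $\epsilon$ and $\delta\in(0,1)$. Let $f$ assign a forecast to every list of nodes indexed by one of the trees $T_v$. Suppose that all its probabilities are at least $\delta/C$, and that it is uniform on lists with a repeated node. Uniformly in $f$,*
$$
\log\mathbb E\exp\sum_i\epsilon_i\log\big(Cf(y_i\mid\mathcal N_i)\big)\le o(n).
$$

*Proof.* For a fibre-preserving map $\zeta:V\to V$, put
$$
F(\zeta)=\sum_i\epsilon_i\log\big(Cf(y_i\mid\zeta(\mathcal N_i))\big).
$$
Each summand has absolute value at most $c_1=\log(C/\delta)$. Let $m=\max_v|T_v|$. By reversing walks, each node lies in at most $m$ receptive fields.

Let $\pi$ be an independent uniform fibre-preserving permutation. The model is invariant under such permutations, so it suffices to bound $\mathbb Ee^{F(\pi)}$.

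**Step 1: Colour the nodes.** Give the nodes independent uniform colours $\chi_i\in[M]$, where $M$ is a constant. Let $F_\chi$ keep only the summands for which all entries of $\mathcal N_i$ have different colours.

A nonzero summand of $F(\pi)$ is removed with probability at most $m^2/M$. Jensen's inequality gives
$$
e^{F(\pi)}\le e^{nc_1m^2/M}\,\mathbb E_\chi e^{F_\chi(\pi)}.\tag{6}
$$

Fix $G,y,\chi$. A *block* is the set of nodes with a given fibre and colour. Each retained summand involves at most one node from a block $\mathcal C$. Thus, when $\zeta$ is fixed outside $\mathcal C$,
$$
e^{F_\chi(\zeta)}=\text{const}\cdot\prod_{j\in\mathcal C}\phi_j(\zeta(j)),\qquad c_2^{-1}\le\phi_j\le1,\quad c_2=e^{2mc_1}.
$$

Condition on the images of all blocks under $\pi$. The restrictions of $\pi$ to the blocks are then independent uniform bijections. For a nonempty block, let $k=|\mathcal C|$, and let $\bar\phi_j$ be the mean of $\phi_j$ on $\pi(\mathcal C)$.

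**Step 2: Remove the bijection constraint.** Bregman's (1973) theorem states that a square zero-one matrix with row sums $r_j$ has permanent at most $\prod_j(r_j!)^{1/r_j}$. A zero row contributes the factor $0$. The bound $r!\le e\sqrt r\,(r/e)^r$ gives
$$
e\,(r!)^{1/r}\le r+2+\log k\qquad(0\le r\le k).
$$

Apply the theorem to a matrix of independent Bernoulli variables with means $\phi_j(a)$, for $j\in\mathcal C$ and $a\in\pi(\mathcal C)$. Take expectations and divide by $k!\ge(k/e)^k$. This gives
$$
\mathbb E\prod_{j\in\mathcal C}\phi_j(\pi(j))\le\prod_j\Big(\bar\phi_j+\frac{2+\log k}{k}\Big)\le e^{c_2(2+\log N)}\prod_j\bar\phi_j.\tag{7}
$$

**Step 3: Sample a short list.** Let $K$ be a constant. Draw $L_{\mathcal C}(1),\dots,L_{\mathcal C}(K)$ independently and uniformly from $\pi(\mathcal C)$. Give each node an independent uniform index $\sigma_j\in[K]$.

The mean $\hat\phi_j$ of $\phi_j$ on the list has expectation $\bar\phi_j$ and variance at most $1/K$. Taylor's theorem on $[c_2^{-1},1]$ gives $\mathbb E\log\hat\phi_j\ge\log\bar\phi_j-c_2^2/K$. By Jensen's inequality,
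$$
\mathbb E\prod_j\phi_j(L_{\mathcal C}(\sigma_j))=\mathbb E\prod_j\hat\phi_j\ge e^{-kc_2^2/K}\prod_j\bar\phi_j.\tag{8}
$$

Inequalities (7) and (8) hold for all values outside the block. We may therefore replace the bijections by samples from lists, one block at a time.

There are at most $N^{|V_0|MK}$ collections $L$ of lists indexed by fibre and colour. Bounding their expectation by a sum gives
$$
\mathbb E_\pi e^{F_\chi(\pi)}\le N^{O(1)}e^{nc_2^2/K}\sum_L\mathbb E_\sigma e^{F_\chi(\zeta_L)},
$$
where $\zeta_L(j)=L_{v,\chi_j}(\sigma_j)$ for $j$ in fibre $v$.

For fixed $L$, the exponential on the right has the form in Lemma B.5. The marks are $(\chi_j,\sigma_j)\in[M]\times[K]$, and the forecast is uniform whenever a colour repeats. Averaging over $G,y,\chi$ and using (6), we get
$$
\log\mathbb Ee^{F(\pi)}\le n\Big(\frac{c_1m^2}{M}+\frac{c_2^2}{K}\Big)+O(\log N).
$$
The last term depends on $M$ and $K$, but not on $f$. Let $N\to\infty$, and then let $M,K\to\infty$. ∎

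### B.6 Completing the Proofs

*Proof of Theorem B.1.* For each value of $W$, define
$$
f_W(a\mid\mathcal N_i)=(1-\delta)\Pr(y_i=a\mid W,\mathcal N_i)+\delta/C.
$$
Use the uniform forecast on lists that have a repeated node or conditional probability zero. Since $\mathcal N_i$ includes $i$, this defines a single rule. Let $F_W$ be the sum in Lemma B.6 for this rule.

For probability measures $P$ and $Q$, we have $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. Take $P$ to be the law of $(G,y)$, and $Q$ its conditional law given $W$. Averaging and applying Lemma B.6 gives
$$
\mathbb EF_W\le I(W;G,y)+o(n).
$$

On fields without repetitions, concavity gives
$$
\log\big(Cf_W(y_i\mid\mathcal N_i)\big)\ge(1-\delta)\log\big(C\Pr(y_i\mid W,\mathcal N_i)\big).
$$
Given $(W,\mathcal N_i)$, the last logarithm has expectation in $[0,\log C]$. Its overall expectation is $I(y_i;W,\mathcal N_i)$. The expected number of fields with a repetition is $O(1)$, so
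$$
\mathbb EF_W\ge\sum_i\epsilon_iI(y_i;W,\mathcal N_i)-\delta n\log C-O(1).
$$
Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Corollary 3.2.* Let $d_i$ be the total variation distance between the uniform law and the law of $y_i$ given $(W,\mathcal N_i)$. Pinsker's inequality and Theorem 3.1 give
$$
\frac1n\sum_i\mathbb Ed_i^2\le\frac{\Gamma_\ell r}{2}+o(1).
$$
The conditional accuracy is at most $1/C+d_i$, so Cauchy–Schwarz proves the first claim.

For two classes, the conditional squared error is at least $1-4d_i^2$. Sum this over all nodes, or over $V_{\rm test}$, which is determined by $W$. ∎

## C Proof of Theorem 3.3

The row and column sums of $|S|$ are bounded, so $\|S\|=O(1)$. The local description in Appendix B, together with the independent split, gives the following limits in probability:
$$
\frac{\|S\|_F^2}{n}\to1,\qquad
\frac{\|\tilde y\|^2}{n}\to\sigma^2:=p^2\gamma+p(1-p),\qquad
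\frac{\langle y,S\tilde y\rangle}{n}\to p\gamma.
$$
The quantities $\|S\tilde y\|^2/n$ and $\|(\mathrm{Id}-D)S\tilde y\|^2/n$ are also averages of bounded local functions. Thus $\omega$ and $\omega'$ exist.

Put $e=\tilde y/\|\tilde y\|$. If $\tilde y=0$, take any unit vector, here and in the definition of $q$. Conditionally on $(G,y,D)$, the vector $q=Z^\top e$ is standard Gaussian and independent of $(\mathrm{Id}-ee^\top)Z$. Since $\bar\theta$ is a unit vector determined by $q$,
$$
Z\bar\theta=\langle q,\bar\theta\rangle e+\nu,\qquad \nu\sim N(0,\mathrm{Id}-ee^\top),
$$
with $\nu$ conditionally independent of $q$.

For each training rule, $\langle q,\bar\theta\rangle/\sqrt n\to\sqrt\xi$ in $L^2$. For the first two rules this is the law of large numbers. For selection, the maximum of $M$ standard Gaussians has mean $(1+o(1))\sqrt{2\log M}$ and variance at most $1$. Hence $\langle q,\bar\theta\rangle$ has mean $(1+o(1))\sqrt{2rn}$ and variance at most $1$. The bounds on $B$ follow by counting the possible values of $\bar\theta$.

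Expanding the error gives
$$
R=1-\frac{2c}{n}\,\mathbb E\langle q,\bar\theta\rangle\,\mathbb E\langle y,Se\rangle
+\frac{c^2}{n}\Big(\mathbb E\|S\|_F^2+\big(\mathbb E\langle q,\bar\theta\rangle^2-1\big)\mathbb E\|Se\|^2\Big).
$$
By bounded convergence, the coefficients converge to those of
$$
1-2c\sqrt\xi\,\frac{p\gamma}{\sigma}+c^2(1+\omega\xi\gamma).
$$
Minimising over $c$ and using $\eta=p^2\gamma/\sigma^2$ proves the first formula.

For the test error, restrict the residual to the test nodes and divide by $(1-p)n$. We have $\|(\mathrm{Id}-D)S\|_F^2/n\to1-p$ and
$$
\frac{\langle(\mathrm{Id}-D)y,S\tilde y\rangle}{n}\to p\gamma-\sigma^2=p(1-p)(\gamma-1).
$$
The limiting quadratic is therefore
$$
1-2c\sqrt\xi\,\frac{p(\gamma-1)}{\sigma}+c^2(1+\omega'\xi\gamma).
$$
Its minimum is the second formula. ∎

## D Proof of Proposition 4.2

The case $\rho=0$ is immediate. All quantities involved are computed on the regular tree, so changing signs on alternate levels lets us assume $\rho>0$.

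**The optimal filter.** By Perron–Frobenius, $\Sigma_v$ has a unique positive unit top eigenvector. By symmetry, its value $\psi_k$ depends only on the level $k$.

The corresponding filter is $S=\sum_{k\le\ell}\psi_kA_k$, where $A_k$ counts non-backtracking walks of length $k$. These matrices satisfy
$$
A_0=\mathrm{Id},\quad A_1=A,\quad A_2=A^2-\Delta\,\mathrm{Id},\quad A_{k+1}=AA_k-(\Delta-1)A_{k-1}\quad(k\ge2).
$$
So $S$ is a polynomial of degree at most $\ell$ in the Laplacian $\mathrm{Id}-A/\Delta$.

**Its gain.** The level sizes are $m_0=1$ and $m_k=\Delta(\Delta-1)^{k-1}$. Let $X_k$ be the sum of the labels at level $k$. Then
$$
X_k=\rho\frac{m_k}{m_{k-1}}X_{k-1}+\sqrt{m_k(1-\rho^2)}\,\zeta_k,
$$
where $\zeta_0=X_0,\zeta_1,\zeta_2,\dots$ can be taken orthonormal. Hence
$$
\frac{X_k}{\sqrt{m_k}}=\sum_{j\le k}\mathsf T_{kj}\zeta_j,\qquad
\mathsf T_{kj}=\rho^{k-j}\sqrt{m_k/m_j}\;c_j,\tag{9}
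$$
with $c_0=1$ and $c_j=\sqrt{1-\rho^2}$ for $j\ge1$.

Since the top eigenvector is constant on levels, $\Gamma_\ell=\|\mathsf T\|^2$ for the lower triangular matrix indexed by $0,\dots,\ell$. We have
$$
0\le\mathsf T_{kj}\le\sqrt{3/2}\,\kappa^{(k-j)/2},\qquad \mathsf T_{\ell0}\ge\kappa^{\ell/2}.
$$
Bounding row and column sums gives the upper bound, and the entry $\mathsf T_{\ell0}$ gives the lower bound.

If $\kappa=1$, every entry on or below the diagonal is at least $1/\sqrt2$. Testing on the constant vector gives $\Gamma_\ell\ge(\ell+2)^2/8$.

**The constant $\omega$.** Suppose $\kappa>1$, and put $\omega_0=(1-\kappa^{-1/2})^{-1}$. On the tree, let $K_k\ge0$ be the entry of $SS^\top$ at distance $k$. Then
$$
\gamma=\sum_km_kK_k\rho^k,\qquad
\frac{\|S\tilde y\|^2}{n}\to p^2\,\mathbb E\Big(\sum_kK_kX_k\Big)^2+p(1-p)\sum_km_kK_k^2.\tag{10}
$$

By (9),
$$
\mathbb EX_k^2\le(m_k\rho^k)^2\sum_{j\le k}\kappa^{-j}\le\omega_0(m_k\rho^k)^2.
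$$
Minkowski's inequality therefore bounds the expectation in (10) by $\omega_0\gamma^2$.

For the remaining sum we use a correlation bound of the kind proved by Backhausz et al. (2015). Take two nodes at distance $k\ge1$. Group the nodes of the tree by their nearest point on the connecting path and their distance $s$ from it. Each group has at most $(\Delta-1)^s$ nodes. Since $\sum_t(\Delta-1)^t\psi_t^2\le1$, Cauchy–Schwarz gives
$$
K_k\le\sum_{j=0}^k\sum_{s\ge0}(\Delta-1)^s\psi_{j+s}\psi_{k-j+s}\le(k+1)(\Delta-1)^{-k/2}\le\omega_0\rho^k.
$$
The last step uses $(k+1)\kappa^{-k/2}\le\sum_{j\le k}\kappa^{-j/2}$. The bound also holds for $K_0=1$. Thus $\sum_km_kK_k^2\le\omega_0\gamma$.

The limit in (10) is consequently at most $\omega_0\gamma\,(p^2\gamma+p(1-p))$. This proves $\omega\le\omega_0$. ∎
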